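# Rewind: Optimal Ownership Verification for Unmodified Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy must a thief give up before a copy of a GNN can pass for independent work? We answer this question for networks that carry no watermark. The thief may hold the weights, use unlimited computation, and output any embedding. Our test, Rewind, moves the training labels slightly toward the suspect's predictions and checks whether the victim's weights become more likely. It accuses an independent model with probability at most $\alpha$, even one trained on the victim's own data. For wide GNNs of any fixed depth, trained by plain gradient flow, we find the error below which every copy is caught. A matching attack shows that no test can improve this threshold to leading order. The threshold can exceed the victim's own error by a polynomial factor. For noisy SGD, the detection guarantee holds for every architecture at finite size.

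## 1 Introduction

A deployed GNN can be copied by querying it or by stealing its weights. The copy may then be distilled, fine-tuned, padded or re-encoded. The owner has to tell the result apart from honest work, which may use the same data and be just as accurate.

Watermarks address this by changing the model, while fingerprints leave it alone. Nandakumar and Chakrabarti [1] proposed a fingerprint, CopyCop, based on stationary points of the embedding function. Their guarantee rests on two kinds of assumption. A surrogate must be a bi-Lipschitz image of a uniformly accurate reconstruction of the victim. Independent models must not share the victim's stationary points.

An adversary is free to break the first assumption. Appending a few large, unrelated coordinates defeats the test and loses no information (Remark A.1). The second assumption does not rescue it: independent runs may reach different optima while verification remains impossible (Remark A.2). The authors also argue that hiding a theft with noise costs accuracy, without saying how much. This leaves the main question open: *does ordinary training leave a trace that every accurate copy must inherit, and what does it cost to erase?*

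### 1.1 Our Contributions

We show that such a trace exists, and we compute its cost. Our main result is Theorem 4.1. Take a wide GNN of any fixed depth, and train all its layers by gradient flow from a Gaussian initialization. Suppose the adversary's uncertainty about the labels is Gaussian with precision $P$. For tests with false-accusation rate $\alpha$, the smallest squared error of an undetected copy is, to leading order,

$$\min\Big\{\operatorname{tr}(P+H)^{-1}\;:\;H\succeq0,\ \operatorname{tr}(Q^{-1}H)\le 2\log(1/\alpha)\Big\}.$$

Here $Q$ is an explicit matrix determined by the architecture, the training graphs and the training time. One test enforces this bound against all adversaries. One attack attains it against all tests.

The cost can be large. In Example 4.2 the victim's error tends to zero, while every undetected copy is asymptotically no better than predicting zero. For power-law spectra, hiding a theft from a posterior-sampled model worsens the exponent of the learning curve. Hiding a theft from a model trained by gradient flow costs only a logarithmic factor (Proposition 4.4).

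We make no assumption about how the adversary transforms embeddings or how honest rivals train. The detection guarantee extends to non-Gaussian uncertainty and to adversaries with private data. To our knowledge, these are the first matching bounds for ownership verification of networks without a watermark.

Section 2 reviews earlier work. Section 3 develops the test, Section 4 applies it to specific training procedures, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Work

**Model stealing:** Extraction cannot be prevented against computationally unbounded clients of an accurate service [2]. We therefore study detection after the fact.

**Watermarks:** PreGIP [3] marks GNNs during pretraining. CREDIT [4] adds Gaussian noise to embeddings, and certifies detection when the surrogate's mutual information with them exceeds a threshold. The closest robustness guarantee is that of Christ et al. [5]. They add Gaussian noise to $k$ biases and prove, under a Gaussian assumption on the adversary's knowledge, that removal needs a perturbation nearly $\sqrt k$ times larger. Games with an embedded Gaussian mark are classical [6, 7]. In particular, Moulin and Ivanović [7] solve a detection game over a prescribed class of attacks. Our attack is a Gaussian test channel like theirs. All of these works design and insert the mark, whereas we use only what training leaves behind.

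**Fingerprints:** GrOVe [8] and CopyCop [1] compare embeddings. Dataset inference [9] detects use of the training data, so it does not separate theft from honest training on that data. Recent tests use the initialization [10, 11] or the order of the examples [12, 13]. We take from [10, 12] the null hypothesis of independence from the training run. Those papers control false accusations exactly, but their evidence of power is empirical.

**Techniques:** Lemma 3.4 is a high-probability relative of the van Trees inequality [14] and of tracing arguments in privacy [15, 16]. Fisher information was used as a measure of data leakage in [17], and the density of weights along gradient descent was tracked in [18]. Our wide-network analysis builds on [19–21].

## 3 Proposed Method

An input $x=(G,X,i)$ is a graph with node features and a chosen node, drawn from a distribution $\mathcal D$. The owner trains on $x_1,\dots,x_n$ with real labels $y\in\mathbb R^n$. The inputs, the architecture and the training algorithm are public. The labels, and the predictor that they call for, depend on a secret $a\in\mathbb R^k$:

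$$y=y_0+Ba,\qquad f_a=f_0+\sum_{j\le k}a_je_j .$$

Here $y_0,B,f_0$ are public, and the $e_j$ are public orthonormal functions in $L^2(\mathcal D)$. In Gaussian process regression, for example, $f_a$ is the posterior mean given the labels.

Training is randomized. Let $M$ be what the adversary obtains, such as the final weights, and let $\ell(M\mid a)$ be its density.

A suspect $Z$ maps inputs to embeddings of any dimension. A fixed downstream procedure turns $Z$ into a predictor $g$, for instance by fitting a head on a few public labelled examples. This procedure sees neither $a$ nor the training run, and it leaves scalar outputs unchanged. Define

$$\operatorname{err}(Z)=\|g-f_a\|^2_{L^2(\mathcal D)},\qquad z_j=\langle g-f_0,e_j\rangle .$$

By Bessel's inequality, $|z-a|^2\le\operatorname{err}(Z)$. The owner can estimate $z$ from ordinary queries. Our detection proofs use only a bound on $|z-a|$, so they apply to such estimates too.

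**Definition 3.1 (Independent and surrogate models).** $Z$ is *independent* if, given $a$, it is independent of the owner's training run. $Z$ is a *surrogate* if it is any randomized function of $M$ and the public information. A test has *level* $\alpha$ if it accuses each independent model with probability at most $\alpha$.

Thus an independent model may be trained on the victim's own labels.

**Definition 3.2 (Stability).** Let $Q\succ0$ be fixed. An outcome $M$ is *$Q$-stable* if $a\mapsto\log\ell(M\mid a)+\frac12a^\top Qa$ is finite and convex. Training is *$Q$-Gaussian* if this function is affine for every $M$.

Informally, $Q$ bounds the precision with which $M$ reveals the secret. Section 4 derives $Q$ for standard training procedures.

> **Algorithm 1: Rewind**
>
> **Input:** victim $M$, secret $a$, suspect $Z$, level $\alpha$, nudge rule $\delta(\cdot,\cdot)$
>
> 1. Compute $z$ from $Z$, and set $\delta=\delta(z,a)$.
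> 2. Set $\Lambda=\ell(M\mid a+\delta)/\ell(M\mid a)$.
> 3. Return *Surrogate* if $\Lambda\ge1/\alpha$, and *Independent* otherwise.

**Theorem 3.3 (No false accusations).** For every nudge rule and every value of $a$, Algorithm 1 has level $\alpha$.

Throughout, we fix $\beta\le1/10$ and $\alpha\le\beta^4$, and we write

$$\kappa_\alpha=\sqrt{2\log(1/\alpha)},\qquad \kappa_\beta=\sqrt{2\log(1/\beta)} .$$

Then $\kappa_\alpha\ge2\kappa_\beta\ge4$.

The power of the test comes from a volume argument. Pushing $a$ away from $z$ expands volume in $k$ directions at once. The adversary's posterior has total mass one, so the likelihood must drop under this push. Stability turns that drop into a rise in the opposite direction.

**Lemma 3.4 (Dilation).** Let $a$ have a positive density $\mu$, and let $Z$ be a surrogate. Let $s>0$ and $\delta(z,a)=c(z)-Aa$, with $\det(I+sA)>0$. With probability at least $1-\beta$, either $M$ is not $Q$-stable or

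$$\log\Lambda\ge\frac1s\left[\log\det(I+sA)+\log\frac{\mu(a-s\delta)}{\mu(a)}-\frac{\kappa_\beta^2}{2}\right]-\frac{1+s}{2}\,\delta^\top Q\delta .$$

### 3.1 The Gaussian Case

An adversary who knows $a$ has no need of the victim, so some uncertainty must be assumed.

**Assumption 3.5.** Given the public information, $a\sim N(0,P^{-1})$.

For $\kappa>0$, define

$$R(\kappa)=\min\{\operatorname{tr}(P+H)^{-1}:H\succeq0,\ \operatorname{tr}(Q^{-1}H)\le\kappa^2\}.\tag{1}$$

Let $H$ be the minimizer, $D=(P+H)^{-1}$, and $\nu$ the Lagrange multiplier of the trace constraint. Put $\omega(\kappa)=\|D\|_F/\nu$. This quantity is small when the optimum is spread over many directions. For example, if $P=pI$ and $Q=qI$, then

$$R(\kappa)=\frac{k}{p+\kappa^2q/k},\qquad \omega(\kappa)=\frac{p\sqrt k}{q}+\frac{\kappa^2}{\sqrt k}.\tag{2}$$

For intuition, $H$ is the information that the copy retains about $a$. The quantity $\operatorname{tr}(Q^{-1}H)$ measures how much of the victim's training randomness comes with it.

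**Theorem 3.6 (Detection).** Under Assumption 3.5, let $\kappa=\kappa_\alpha+3\kappa_\beta$ and suppose $\omega(\kappa)\le1$. Run Algorithm 1 with

$$\delta=\frac{\kappa}{\kappa+\kappa_\beta}\cdot\frac{D(z-DHa)}{\nu}.$$

Then every surrogate satisfies

$$\Pr\big[\operatorname{err}(Z)\le R(\kappa),\ M\text{ is }Q\text{-stable},\ Z\text{ is not accused}\big]\le2\beta .$$

**Theorem 3.7 (Evasion).** Under Assumption 3.5, suppose training is $Q$-Gaussian and $\kappa^2\le(1-\omega(\kappa))(\kappa_\alpha-\kappa_\beta)^2$. There is a surrogate with the following two properties.

1. With probability at least $1-\beta$, its error is at most $R(\kappa)\big(1+3\omega(\kappa)\kappa_\beta^2/\kappa^2\big)$.
2. Every level-$\alpha$ test accuses it with probability at most $2\beta$, even if the test sees $a$ and the entire training run.

Define the *price of evasion* $R^*$ as the supremum of all $r$ with the following property: some level-$\alpha$ test ensures $\Pr[\operatorname{err}(Z)\le r,\ Z\text{ is not accused}]\le3\beta$ for every surrogate.

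**Corollary 3.8.** Under Assumption 3.5, suppose training is $Q$-Gaussian and $\omega(\kappa)\le\bar\omega\le1/2$ on $[\kappa_\alpha/3,3\kappa_\alpha]$. Then, with an absolute implied constant,

$$R^*=R(\kappa_\alpha)\big(1+O(\bar\omega+\kappa_\beta/\kappa_\alpha)\big).$$

### 3.2 General Case

Now the surrogate may also use private knowledge $\mathcal W$, such as its own labelled graphs. Given $a$, this knowledge is independent of the training run. The owner knows neither $\mathcal W$ nor the adversary's beliefs.

**Assumption 3.9.** Given $\mathcal W$, the secret has a density $e^{-V}$, where $V$ is $C^2$ and $\nabla^2V\preceq P\preceq Q$ for a known $P$.

No convexity is required. For instance, the bound $\nabla^2V\preceq P$ holds for any distribution convolved with $N(0,P^{-1})$.

**Theorem 3.10.** Under Assumption 3.9, let $\gamma^2=\operatorname{tr}(Q^{-1}P)$, and suppose

$$r:=\frac{\operatorname{tr}Q^{-1/2}}{\kappa_\alpha+3\kappa_\beta+\gamma}-\kappa_\beta\|Q^{-1/2}\|>0 .$$

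Run Algorithm 1 with $\delta=(\kappa_\alpha/r)\,Q^{-1/2}(z-a)$. Then every surrogate satisfies

$$\Pr\big[\operatorname{err}(Z)\le r^2,\ M\text{ is }Q\text{-stable},\ Z\text{ is not accused}\big]\le2\beta .$$

**Reading the bound:** Suppose $Q=nI$, so the victim is as informative as $n$ noisy labels. Suppose $P=mI$ with $m\le n$, so the adversary's own knowledge is worth $m$ labels. When $k\gg\kappa_\alpha^4$ and $m\ll n$, the radius satisfies

$$r^2\asymp\frac{k}{m+n\kappa_\alpha^2/k}.$$

An undetected theft is therefore worth only $O(n\kappa_\alpha^2/k)$ of the victim's $n$ labels.

## 4 Applications

### 4.1 Gradient Flow on Deep GNNs

**Architectures:** On the $n$ training inputs, a *width-$w$ GNN* computes a fixed finite list of vectors in $\mathbb R^w$. Each vector is one of the following:

1. a trainable vector;
2. $w^{-1/2}Wu$, for a trainable $w\times w$ matrix $W$ and an earlier vector $u$;
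3. the coordinatewise image of earlier vectors under a smooth function that is polynomially bounded together with all its derivatives.

The predictions are $F_i=w^{-1/2}v\cdot h_i$, where $h_i$ is on the list and $v$ is a trainable vector used nowhere else. Input layers and neighborhood aggregation are of type 3. So this class includes GCN, GIN and GraphSAGE of any depth, with activations such as tanh or GELU.

**Training:** The parameters $\theta$ start from the standard Gaussian density $\pi$. They follow $\dot\theta=-\nabla L_y(\theta)$ for time $T$, where $L_y=\frac12|F-y|^2$. The adversary receives $M=\theta_T$. The initialization is the only source of randomness.

To evaluate the likelihood at labels $y$, run the flow for $L_y$ backward from $M$, obtaining a path $\theta^y_t$. Then

$$\log\ell(M\mid y)=\log\pi(\theta_0^y)+\int_0^T\Delta L_y(\theta_t^y)\,dt,\tag{3}$$

and $\ell=0$ if the backward solution does not exist. Algorithm 1 thus needs two backward passes through training, and it has level $\alpha$ at every width.

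Let $\mathcal N=\theta\cdot\nabla-\Delta$. With expectations taken at initialization, define

$$K=\lim_{w\to\infty}\mathbb E\big[\nabla F\,\nabla F^\top\big],\qquad \tilde K=\lim_{w\to\infty}\mathbb E\big[\mathcal NF\,(\mathcal NF)^\top\big],\qquad\Gamma=\int_0^Te^{tK}dt .$$

Here $K$ is the neural tangent kernel. The second kernel $\tilde K$ accounts for information that the weights reveal beyond the network's outputs.

**Theorem 4.1 (Main theorem).** These limits exist. Let $Q=B^\top\Gamma\tilde K\Gamma B$, and suppose $Q\succ0$. Let $w\to\infty$ with everything else fixed. Then Theorems 3.6, 3.7 and 3.10 hold for gradient flow with the conditions "$Q$-stable" and "$Q$-Gaussian" deleted. Each probability bound changes by $o(1)$, uniformly over adversaries and tests.

In particular, under Assumption 3.5 and the bound on $\omega$ in Corollary 3.8, for all large $w$,

$$R^*=R(\kappa_\alpha)\big(1+O(\bar\omega+\kappa_\beta/\kappa_\alpha)\big).$$

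**Example 4.2.** Take a deep tanh GCN without biases. The data consists of $k$ copies of a fixed graph, each with its own one-hot features. The same node is labelled in each copy. Let $y\sim N(0,I_k)$ be the target values, and let $\mathcal D$ be uniform on the labelled nodes. Choose $T$ so that $e^{2\|K\|T}=k^{3/4}$. As $w\to\infty$, the victim's error is $O_P(k^{-3/4})$, but the price of evasion is $1-O(k^{-1/4})$ for fixed $\alpha,\beta$. Predicting zero has expected error $1$.

### 4.2 Noisy SGD on Any Architecture

At step $t$, let $F_t$ be the current predictions and $J_t$ their Jacobian, with the rows outside the minibatch set to zero. The optimizer sees the labels only through

$$g_t=J_t^\top(F_t-y)+\sigma_t\xi_t,\qquad\xi_t\sim N(0,I).$$

It may use momentum, Adam or dropout, and the network may use ReLUs. Let $M$ be the whole log, consisting of all the $g_t$ and all randomness other than the $\xi_t$.

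**Proposition 4.3.** $M$ is $Q$-stable if and only if $\sum_t\sigma_t^{-2}B^\top J_tJ_t^\top B\preceq Q$. In particular, if $\sigma_t\ge\sigma\|J_t\|$ and each label is used at most $N$ times, any $Q\succeq N\sigma^{-2}B^\top B$ works.

Theorems 3.6 and 3.10 therefore hold at finite size, without any convergence assumption, even if the adversary steals every checkpoint.

### 4.3 Scaling Laws

Consider a linear GNN $F=\Phi\theta$ on $n$ labelled nodes, with $\mathcal D$ uniform on them. Let $\Phi\Phi^\top/n$ have eigenvalues $\lambda_j=j^{-p}$, where $p>1$. The labels are $\Phi\theta^*$ plus standard Gaussian noise, with $\theta^*\sim N(0,I)$. The target $f_a$ is the posterior mean. We compare posterior sampling, which is Langevin training at equilibrium, with gradient flow for time $T=1$.

**Proposition 4.4.** Fix $\alpha$ and $\beta$. As $n\to\infty$, the following orders are exact.

| Training | Victim's expected error | Price of evasion |
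|---|---|---|
| Posterior sampling | $n^{-(p-1)/p}$ | $n^{-(p-1)/(p+1)}$ |
| Gradient flow | $n^{-(p-1)/p}$ | $(n/\log n)^{-(p-1)/p}$ |

In both rows, Rewind catches copies that are much farther from the victim than an honest retraining is.

## 5 Conclusions

The randomness of ordinary training gives a fingerprint that every sufficiently accurate copy inherits. The cost of removing it is given by (1), and Rewind enforces that cost.

The results have limits. They concern real-valued labels and an owner who reports the training run honestly. For gradient flow, the power guarantee is a wide limit at fixed $n$ and $T$, so it does not cover feature learning. For noisy SGD, we prove detection but no matching attack. Our attack uses the weights and the training graphs, so weaker adversaries may pay more. We report no experiments.

## References

[1] R. Nandakumar, D. Chakrabarti. CopyCop: Ownership verification for graph neural networks. arXiv:2605.05360.

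[2] B. Ghazi, P. Manurangsi, T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912.

[3] E. Dai, M. Lin, S. Wang. PreGIP: Watermarking the pretraining of graph neural networks for deep IP protection. KDD, 2025.

[4] B. Shen, Z. Cheng, N. Z. Gong, F. Yao, Y. Dong. CREDIT: Certified ownership verification of deep neural networks against model extraction attacks. arXiv:2602.20419.

[5] M. Christ, S. Gunn, T. Malkin, M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861.

[6] A. Cohen, A. Lapidoth. The Gaussian watermarking game. IEEE Trans. Inf. Theory, 2002.

[7] P. Moulin, A. Ivanović. The zero-rate spread-spectrum watermarking game. IEEE Trans. Signal Process., 2003.

[8] A. Waheed, V. Duddu, N. Asokan. GrOVe: Ownership verification of graph neural networks using embeddings. arXiv:2304.08566.

[9] P. Maini, M. Yaghini, N. Papernot. Dataset inference: Ownership resolution in machine learning. ICLR, 2021.

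[10] S. Zhu, A. Ahmed, R. Kuditipudi, P. Liang. Independence tests for language models. arXiv:2502.12292.

[11] Y. Tong et al. SeedPrints: Fingerprints can even tell which seed your large language model was trained from. arXiv:2509.26404.

[12] R. Kuditipudi et al. Blackbox model provenance via palimpsestic membership inference. arXiv:2510.19796.

[13] Z. Yao et al. Who trained this adapter? Watermark-free black-box provenance for stolen PEFT adapters. arXiv:2608.05036.

[14] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[16] T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

[17] A. Hannun, C. Guo, L. van der Maaten. Measuring data leakage in machine-learning models with Fisher information. UAI, 2021.

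[18] D. Duvenaud, D. Maclaurin, R. Adams. Early stopping as nonparametric variational inference. AISTATS, 2016.

[19] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[20] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. NeurIPS, 2020.

[21] E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.

[22] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[23] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

[24] I. Nourdin, G. Peccati. Normal Approximations with Malliavin Calculus. Cambridge University Press, 2012.

## A Remarks and Proofs

**Remark A.1 (Padding).** CopyCop scores a model by the ratios $\|\text{change in embedding}\|/\|\text{embedding}\|$ at chosen queries. Let $h$ be the victim's embedding, and let $h'$ be an unrelated nonvanishing one. As $N\to\infty$, the ratios of $(h,Nh')$ converge to those of $h'$. Every readout of $h$ remains available.

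**Remark A.2 (Different optima are not enough).** Suppose the victim interpolates its labels on known inputs. The adversary can read off $y$ and retrain with a fresh seed. The result is both a surrogate and an independent model, so no level-$\alpha$ test accuses it with probability above $\alpha$. This holds however much the two optima differ.

We use two standard tail bounds. If $u\sim N(0,\Sigma)$, each of

$$|u|^2\ge\operatorname{tr}\Sigma-\sqrt2\kappa_\beta\|\Sigma\|_F,\qquad |u|^2\le\operatorname{tr}\Sigma+\sqrt2\kappa_\beta\|\Sigma\|_F+\kappa_\beta^2\|\Sigma\|\tag{4}$$

holds with probability at least $1-\beta$ [22]. The second also holds whenever $\mathbb Ee^{v\cdot u}\le e^{v^\top\Sigma v/2}$ for all $v$ [23].

### A.1 Proofs for Section 3

**Proof of Theorem 3.3.** Given $a$ and $z$, the nudge is fixed and $M$ has density $\ell(\cdot\mid a)$. Hence $\mathbb E[\Lambda\mid a,z]\le\int\ell(m\mid a+\delta)\,dm=1$. Apply Markov's inequality. ∎

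**Proof of Lemma 3.4.** Given $(M,z)$, the secret has density proportional to $\mu(a)\ell(M\mid a)$. The map $a\mapsto a-s\delta(z,a)$ is an affine bijection with Jacobian $I+sA$. By a change of variables,

$$U=\det(I+sA)\,\frac{\mu(a-s\delta)\,\ell(M\mid a-s\delta)}{\mu(a)\,\ell(M\mid a)}$$

has conditional mean at most $1$. So $\log U\le\kappa_\beta^2/2$ with probability at least $1-\beta$.

Let $\varphi(t)=\log\ell(M\mid a+t\delta)-\log\ell(M\mid a)$. If $M$ is $Q$-stable, then $\varphi(t)+\frac12t^2\delta^\top Q\delta$ is convex and vanishes at $0$. Comparing its values at $-s$, $0$ and $1$ gives

$$\varphi(1)\ge-\frac{\varphi(-s)}{s}-\frac{1+s}{2}\delta^\top Q\delta .\tag{5}$$

Now use $\varphi(1)=\log\Lambda$ and the bound on $\log U$. ∎

**Optimality conditions.** Problem (1) is convex and strictly feasible. The gradient of its objective is $-D^2$. Its optimality conditions are therefore

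$$D^2\preceq\nu Q^{-1},\qquad D^2H=\nu Q^{-1}H,\qquad\operatorname{tr}(Q^{-1}H)=\kappa^2 .\tag{6}$$

The constraint is tight because $D\succ0$ forces $\nu>0$. We record three consequences.

- $DQD\preceq\nu I$.
- $DPD+DHD=D$ and $\operatorname{tr}(DHD)=\nu\kappa^2$. Hence $\operatorname{tr}(DPD)=R(\kappa)-\nu\kappa^2\ge0$.
- $Q^{-1}H$ is similar to $DHD/\nu\preceq D/\nu$. Its eigenvalues $\rho_j^2$ therefore lie in $[0,\omega]$ and sum to $\kappa^2$.

**Proof of Theorem 3.6.** Set $s=\kappa_\beta/(2\kappa)$ and $\tau=1/(1+2s)$. Let $e=z-DHa$ and $u=DPa$. Then $\delta=\tau De/\nu$ and $z-a=e-u$. By (6), Lemma 3.4 applies with $A=\tau Q^{-1}H$.

We bound its terms in turn. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $\rho_j^2\le1$,

$$s^{-1}\log\det(I+sA)\ge\tau\kappa^2(1-s/2).$$

Next,

$$\frac1s\log\frac{\mu(a-s\delta)}{\mu(a)}=\frac\tau\nu\,e\cdot u-\frac s2\delta^\top P\delta,\qquad e\cdot u=\frac{|e|^2+|u|^2-|z-a|^2}{2}.$$

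Both $DQD$ and $DPD$ are at most $\nu I$, the latter because $\omega\le1$. So $\delta^\top Q\delta$ and $\delta^\top P\delta$ are at most $\tau^2|e|^2/\nu$.

The total coefficient of $|e|^2$ is $(\tau-(1+2s)\tau^2)/(2\nu)=0$. Thus, on the event of Lemma 3.4 and for stable $M$,

$$\log\Lambda\ge\tau\left[\kappa^2\Big(1-\frac s2\Big)+\frac{|u|^2-|z-a|^2}{2\nu}\right]-\kappa\kappa_\beta .$$

Now $u\sim N(0,DPD)$ and $\|DPD\|_F\le\|D\|_F\le\nu$. By (4), with probability at least $1-\beta$,

$$|u|^2\ge R(\kappa)-\nu\kappa^2-\sqrt2\kappa_\beta\nu .$$

Suppose also that $|z-a|^2\le R(\kappa)$. Using $\tau(1-s)\ge1-3s$, we get

$$\log\Lambda\ge\frac{\kappa^2}{2}-\frac74\kappa\kappa_\beta-\kappa_\beta=\frac{\kappa_\alpha^2}{2}+\kappa_\beta\Big(\frac54\kappa_\alpha-\frac34\kappa_\beta-1\Big)\ge\log\frac1\alpha+1 .\qquad∎$$

**Proof of Theorem 3.7.** Write $\log\ell(M\mid a)=c(M)+b(M)\cdot a-\frac12a^\top Qa$. Since $\ell(\cdot\mid a+v)$ integrates to one,

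$$\mathbb E[e^{v\cdot b}\mid a]=e^{v^\top Qa+v^\top Qv/2}.$$

So $\zeta=Q^{-1/2}(b-Qa)$ is standard Gaussian and independent of $a$.

Let $C=H^{1/2}Q^{-1/2}$. Its squared singular values are the $\rho_j^2\le\omega<1$. The adversary draws $\xi\sim N(0,I)$ and computes

$$O=H^{1/2}Q^{-1}b+(I-CC^\top)^{1/2}\xi=H^{1/2}a+Y,\qquad Y=C\zeta+(I-CC^\top)^{1/2}\xi .$$

It releases $f_z$, where $z=DH^{1/2}O$.

*Error.* $Y$ is standard Gaussian and independent of $a$. Hence $z-a=-DPa+DH^{1/2}Y\sim N(0,D)$. The first claim follows from (4), because $\|D\|\le\|D\|_F=\omega\nu\le\omega R(\kappa)/\kappa^2$.

*Undetectability.* An honest rival who knows $a$ can run the same procedure with a fresh $Y\sim N(0,I)$. Its model is independent. Let $\mathbb P_1$ and $\mathbb P_0$ be the joint laws of $a$, the training run and $Y$, under theft and under this honest procedure respectively.

The ratio $L=d\mathbb P_1/d\mathbb P_0$ is the density of $N(C\zeta,I-CC^\top)$ at $Y$, divided by that of $N(0,I)$. In the singular bases of $C$, it factors over Gaussian pairs with correlations $\rho_j$. For $0<s\le1$, Gaussian integration gives

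$$\mathbb E_0L^{1+s}=\prod_j(1-\rho_j^2)^{-s/2}(1-s^2\rho_j^2)^{-1/2}\le\exp\frac{s(1+s)\kappa^2}{2(1-\omega)} .$$

Take $s=\kappa_\beta/(\kappa_\alpha-\kappa_\beta)\le1$. The right side is then at most $e^{\kappa_\alpha\kappa_\beta/2}$. Also $(\beta/\alpha)^s=e^{\kappa_\beta(\kappa_\alpha+\kappa_\beta)/2}$. Markov's inequality gives $\mathbb P_1(L\ge\beta/\alpha)\le\beta$. Therefore every level-$\alpha$ test satisfies

$$\mathbb P_1(\text{accuse})\le\frac\beta\alpha\,\mathbb P_0(\text{accuse})+\mathbb P_1(L\ge\beta/\alpha)\le2\beta .\qquad∎\tag{7}$$

**Proof of Corollary 3.8.** Theorem 3.6 gives $R^*\ge R(\kappa_\alpha+3\kappa_\beta)$.

Apply Theorem 3.7 with $\kappa_-=\sqrt{1-\bar\omega}\,(\kappa_\alpha-\kappa_\beta)$. Its surrogate is both accurate and unaccused with probability at least $1-3\beta>3\beta$. Hence $R^*\le R(\kappa_-)(1+6\bar\omega)$.

Finally, $R(\kappa)/t^2\le R(t\kappa)\le R(\kappa)$ for $t\ge1$, because $P+H/t^2\succeq(P+H)/t^2$. ∎

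**Proof of Theorem 3.10.** Condition on $\mathcal W$. Lemma 3.4 then applies with $\mu=e^{-V}$, $A=(\kappa_\alpha/r)Q^{-1/2}$ and $s=\kappa_\beta/\kappa_\alpha$. For every $v$,

$$V(a)-V(a-v)\ge v\cdot\nabla V(a)-\tfrac12v^\top Pv .\tag{8}$$

Exponentiating and integrating against $\mu$ gives $\mathbb Ee^{v\cdot\nabla V}\le e^{v^\top Pv/2}$. Apply (4) with $\Sigma=Q^{-1/2}PQ^{-1/2}\preceq I$. This shows that $|Q^{-1/2}\nabla V(a)|\le\gamma+\kappa_\beta$ with probability at least $1-\beta$.

Suppose this bound holds and $|z-a|\le r$. Then $\delta^\top P\delta\le\delta^\top Q\delta\le\kappa_\alpha^2$, and $\delta\cdot\nabla V\ge-\kappa_\alpha(\gamma+\kappa_\beta)$. Since $\log(1+x)\ge x/(1+x)$,

$$\frac1s\log\det(I+sA)\ge\frac{\operatorname{tr}A}{1+s\|A\|}=\kappa_\alpha(\kappa_\alpha+3\kappa_\beta+\gamma).$$

Using (8) with $v=s\delta$, Lemma 3.4 yields

$$\log\Lambda\ge\kappa_\alpha(\kappa_\alpha+2\kappa_\beta)-\frac{\kappa_\beta^2}{2s}-\frac{1+2s}{2}\kappa_\alpha^2=\frac{\kappa_\alpha^2+\kappa_\alpha\kappa_\beta}{2}\ge\log\frac1\alpha+1 .\qquad∎$$

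### A.2 Proof of Theorem 4.1

Let $\vartheta$ denote the initialization. We use the following case of the master theorem of [21]. Consider a fixed list of vectors as in Section 4.1, where multiplication by $w^{-1/2}W^\top$ is also allowed. At a standard Gaussian initialization, the average of the coordinates of any vector on the list converges to a constant, in $L^m$ for every finite $m$.

**Lemma A.3.** Let $\Psi=w^{-1/2}\sum_ju_j$ for a vector $u$ on such a list.

(a) For two outputs of this form, the inner product of their gradients in any parameter block converges at $\vartheta$ to a constant, in every $L^m$.

(b) For each fixed $\varrho$, we have $\mathbb E\sup_{|\theta-\vartheta|\le\varrho}\|\nabla^2\Psi(\theta)\|\to0$.

*Proof.* Backpropagation extends the list by the vectors $b=\sqrt w\,\partial\Psi/\partial u'$, using only the allowed operations. Each block of $\nabla\Psi$ is a fixed finite sum of terms. For a trainable vector these have the form $w^{-1/2}b$. For a trainable matrix they have the form $w^{-1}bu'^\top$. Inner products of such terms are products of coordinate averages, which proves (a).

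Let $S$ be the maximum, at $\vartheta$, of $2$, the $\ell_\infty$ norms of all listed vectors, and the norms $\|W\|/\sqrt w$. Applying the master theorem to even powers gives $\mathbb E\|u'\|_\infty^{2m}=O(w)$ for every $m$. The normalized matrix norms have bounded moments. So $\mathbb ES^m=O(w^\varepsilon)$ for all $m$ and all $\varepsilon>0$.

We claim that on the ball, each listed vector is $CS^C$-Lipschitz in $\theta$ and has $\ell_\infty$ norm at most $CS^C$. Here $C$ does not depend on $w$. We use induction along the list. For a matrix step,

$$w^{-1/2}|W_1u_1-W_2u_2|\le\|W_1-W_2\|_F\|u_1\|_\infty+w^{-1/2}\|W_2\|\,|u_1-u_2| .$$

For a coordinatewise step, use polynomial growth and the $\ell_\infty$ bounds on earlier vectors. In both cases, the new $\ell_\infty$ bound follows from the Lipschitz bound and the value at $\vartheta$.

Hence $w^{-1/2}b$ and $w^{-1}bu'^\top$ are $CS^Cw^{-1/2}$-Lipschitz on the ball. This proves (b). ∎

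**Step 1: Both kernels freeze.** The difficulty is the Laplacian in $\mathcal NF$, which sums over all parameters. We express it through a second network. Let $\xi$ be an independent copy of the initial parameters, and set

$$\Psi_i(\theta,\xi)=-\frac{d^2}{d\phi^2}F_i(\theta\cos\phi+\xi\sin\phi)\Big|_{\phi=0}=\theta\cdot\nabla F_i-\xi^\top\nabla^2F_i\,\xi .$$

Then $\mathcal NF_i=\mathbb E_\xi\Psi_i$.

Moreover, $\Psi_i$ is the output of a list with Gaussian parameters $(\theta,\xi)$. To see this, carry the first two $\phi$-derivatives of each vector forward. Coordinatewise steps remain coordinatewise. If $\Xi$ is the block of $\xi$ matching $W$, the two derivatives of $Wu$ are

$$\Xi u+Wu'\qquad\text{and}\qquad -Wu+2\Xi u'+Wu''.$$

Apply Lemma A.3 to the $F_i$ and $\Psi_i$, and average over $\xi$. The gradients of $F$ and $\mathcal NF$ are bounded in probability at $\vartheta$, and they vary by $o_P(1)$ on any fixed ball. Consequently, there are constant matrices $K,\tilde K$ such that

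$$\sup_{|\theta-\vartheta|\le\varrho}\Big(\|\nabla F\nabla F^\top-K\|+\|\nabla\mathcal NF\,\nabla F^\top-\tilde K\|\Big)\to0\quad\text{in probability}.\tag{9}$$

At $\theta=\vartheta$, the convergence also holds in $L^1$.

Gaussian integration by parts gives $\mathbb E[G\,\mathcal NF_i]=\mathbb E[\nabla G\cdot\nabla F_i]$ for smooth $G$ of polynomial growth. Taking $G=\mathcal NF_l$ identifies $\tilde K$ with the limit in Section 4.1. In particular, $\tilde K$ is symmetric and $\mathcal NF(\vartheta)$ is bounded in $L^2$. So is $F(\vartheta)$, by $\mathbb EF=0$ and the Poincaré inequality.

**Step 2: $\mathcal NF(\vartheta)$ converges in law to $N(0,\tilde K)$.** We use the standard Malliavin–Stein argument [24]. Fix $c\in\mathbb R^n$, and let $G=c\cdot\mathcal NF$ and $\chi(t)=\mathbb Ee^{itG}$. Integration by parts and Step 1 give

$$\chi'(t)=-t\,\mathbb E\big[\nabla G\cdot\nabla(c\cdot F)\,e^{itG}\big]=-t\,(c^\top\tilde Kc)\,\chi(t)+o(1),$$

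uniformly for bounded $t$. Hence $\chi(t)\to e^{-t^2c^\top\tilde Kc/2}$.

**Step 3: The log-likelihood becomes quadratic.** Since $\frac{d}{dt}L_y=-|\dot\theta|^2$, the forward flow exists and moves a distance at most $\sqrt{TL_y(\theta_0)}$. Its time-$T$ map is a diffeomorphism onto an open set. Liouville's formula then gives (3). Because $\frac{d}{dt}\log\pi(\theta_t)=\theta_t\cdot\nabla L_y$, we can rewrite (3), for any labels $y'$, as

$$\log\ell(M\mid y')=\log\pi(M)-\int_0^T\big(r_t\cdot\mathcal NF-\|\nabla F\|_F^2\big)\,dt .\tag{10}$$

The integrand is evaluated along $\theta_t^{y'}$, and $r_t=F(\theta_t^{y'})-y'$.

Fix a large constant $S$. Work on the event that $|y|$, $|F(\vartheta)|$ and $|\mathcal NF(\vartheta)|$ are at most $S$, and consider all $|y'|\le S$. Then $|M-\vartheta|\le S\sqrt{2T}$ and $|F(M)-y'|\le4S$.

Put $\lambda=\|K\|+1$. As long as $\|\nabla F\|^2\le\lambda$, the backward path has residual at most $4Se^{\lambda T}$ and speed at most $4S\sqrt\lambda e^{\lambda T}$. Take

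$$\varrho>S\sqrt{2T}+4ST\sqrt\lambda e^{\lambda T}$$

in (9). With probability tending to one, all these backward paths exist and stay in the ball.

Along each path,

$$\dot r=-\nabla F\nabla F^\top r,\qquad \tfrac{d}{dt}\mathcal NF=-\nabla\mathcal NF\,\nabla F^\top r .$$

Let $c_t=\int_t^Te^{(T-t')K}(F(M)-y')\,dt'$, so that $c_0=\Gamma(F(M)-y')$. By (9) and Grönwall's inequality, uniformly in $t$ and $y'$,

$$r_t=-\dot c_t+o_P(1),\qquad\mathcal NF(\theta_t^{y'})=\mathcal NF(M)+\tilde Kc_t+o_P(1).\tag{11}$$

Taking $y'=y$ and $t=0$ shows that $\mathcal NF(M)$ is bounded in probability. Substitute (11) into (10). Since $\tilde K$ is symmetric, the integral can be evaluated:

$$\log\ell(M\mid y')=\log\pi(M)+T\operatorname{tr}K-c_0\cdot\mathcal NF(M)-\tfrac12c_0^\top\tilde Kc_0+o_P(1).$$

Now put $y'=y_0+Ba'$ and let $S$ grow. Uniformly for $a'$ in any bounded set,

$$\log\ell(M\mid a')=c(M)+b\cdot a'-\tfrac12a'^\top Qa'+o_P(1),\tag{12}$$

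where

$$b=B^\top\Gamma\big[\mathcal NF(M)+\tilde K\Gamma(F(M)-y_0)\big].$$

The vector $b$ depends only on $M$ and public information. At the true labels, (11) with $t=0$ gives

$$b-Qa=B^\top\Gamma\,\mathcal NF(\vartheta)+o_P(1).$$

By Step 2, $\zeta=Q^{-1/2}(b-Qa)$ converges in law, jointly with $a$, to a standard Gaussian independent of $a$.

**Step 4: Conclusion.** The proofs of Theorems 3.6 and 3.10 use stability only in (5). When the suspect meets the error bound, $|\delta|$ is at most a constant times $1+|a|$. So (12) gives (5) up to an $o_P(1)$ term that does not depend on the adversary. Both proofs end with $\log\Lambda\ge\log(1/\alpha)+1$, which absorbs this term.

For Theorem 3.7, run the same attack with the vector $b$ from (12). The ratio $L$ is still the same continuous function of $(\zeta,Y)$, so the first inequality in (7) holds exactly. Under theft, $(a,\zeta,Y)$ converges in law to its Gaussian version. The portmanteau theorem transfers the error bound and the bound on $\mathbb P_1(L\ge\beta/\alpha)$.

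The proof of Corollary 3.8 has slack in its probabilities, so it applies for all large $w$. ∎

### A.3 Remaining Proofs for Section 4

**Proof for Example 4.2.** Negate the first-layer weights attached to the features of copy $i$. This negates $F_i$, fixes the other predictions, preserves $\pi$, and commutes with $\mathcal N$. So $K=\lambda I$ and $\tilde K=\tilde\lambda I$, with constants that do not depend on $k$.

The readout layer makes $\lambda>0$. Also $\lambda=\lim\mathbb E[F_i\mathcal NF_i]\le\sqrt{\lambda\tilde\lambda}$ by Cauchy–Schwarz and Poincaré, so $\tilde\lambda>0$.

The victim's residual is $e^{-\lambda T}(F(\vartheta)-y)+o_P(1)$, which gives its error.

Here $a=y/\sqrt k$. So (2) applies with $p=k$ and $q=k\tilde\lambda(e^{\lambda T}-1)^2/\lambda^2\asymp k^{7/4}$. This gives $R(\kappa)=1-O(k^{-1/4})$ and $\omega=O(k^{-1/4})$. Apply Theorem 4.1 in its detection and evasion forms. ∎

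**Proof of Proposition 4.3.** The quantities $J_t,F_t,\sigma_t$ are functions of earlier entries of the log. Up to terms that do not involve $y$,

$$\log\ell(M\mid y)=-\sum_t\frac{|g_t-J_t^\top(F_t-y)|^2}{2\sigma_t^2}.$$

Its Hessian in $a$ is $-\sum_t\sigma_t^{-2}B^\top J_tJ_t^\top B$, which proves the first claim. For the second, $J_tJ_t^\top$ is at most $\|J_t\|^2$ times the coordinate projection onto the minibatch. ∎

**Proof of Proposition 4.4.** Work in the eigenbasis, normalized in $L^2(\mathcal D)$. Put $N=n^{1/p}$, $t_j=n\lambda_j=(N/j)^p$ and $h_j=t_j/(1+t_j)$. The coordinates $a_j=h_jy_j$ are independent, with variances $s_j=\lambda_jh_j$.

The victim's $j$-th coefficient is

- $a_j$ plus Gaussian noise of variance $h_j/n$, under posterior sampling;
- $(1-e^{-t_j})y_j$ plus Gaussian noise of variance $\lambda_je^{-2t_j}$, under gradient flow.

The remaining weights carry no information about $y$. So training is $Q$-Gaussian with $Q^{-1}=\operatorname{diag}(c_j)$. In the first case $c_j=h_j/n$, and in the second $c_j=h_j^2\lambda_j/(e^{t_j}-1)^2$.

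In both cases, coefficient $j$ has mean squared error $O(\min(1,t_j)/n)$, and of order $1/n$ when $t_j\in[1,2]$. The victim's error is therefore of order $N/n$.

The conditions (6) are met by the diagonal matrix with $D_j=\min(s_j,\sqrt{\nu c_j})$, where $\nu$ solves

$$G(\nu):=\sum_j\big(\sqrt{c_j/\nu}-c_j/s_j\big)_+=\kappa^2 .$$

The function $G$ is decreasing. We estimate $R$ and $\omega$ uniformly for $\kappa\in[\kappa_\alpha/3,3\kappa_\alpha]$.

*Posterior sampling.* Here $c_j/s_j=j^p/n$. Write $\nu=nm^{-2p}$, with $2\le m\le N$. Terms of $G$ with $j>m$ vanish, every term is at most $m^p/n$, and terms with $j\le m/2$ are at least $m^p/(5n)$. So $G\asymp m^{p+1}/n$, and the solution has $m\asymp n^{1/(p+1)}$.

We have $D_j\le\max(j,m)^{-p}$, and $D_j$ is at least half this value for $j\le N$. Thus $R\asymp m^{1-p}\asymp\nu$ and $\|D\|_F=O(m^{1/2-p})$. So $\omega=O(m^{-1/2})$.

*Gradient flow.* Term $j$ of $G$ is nonzero exactly when $t_j(e^{t_j}-1)^2>n\nu$.

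If $n\nu=N^3$, only indices $j\le N$ contribute, each at most $N^{-3/2}$. So $G\to0$.

If $n\nu=N^{3/4}$, consider the indices with $t_j-\frac7{16}\log N\in[0,1]$. There are at least of order $N/\log^2N$ of them. Each has $\sqrt{c_j/\nu}\gtrsim N^{-13/16}$ and $c_j/s_j\asymp N^{-7/8}$. So $G\to\infty$.

Therefore the solution satisfies $N^{3/4}\le n\nu\le N^3$. It follows that $D_j=s_j$ when $t_j\le\frac14\log N$, and that the indices with $t_j\ge4\log N$ contribute at most $1/n$ to $R$. Summing $s_j$ between the first cutoff and $t_j=1$, and $\lambda_j$ beyond the second cutoff, gives

$$R\asymp(\log n/n)^{(p-1)/p}.$$

Likewise $\|D\|_F=O(\sqrt N\log N/n)$, so $\omega=O(N^{-1/4}\log N)$.

In both cases $\omega\to0$. The two bounds in the proof of Corollary 3.8 then give $R^*\asymp R(\kappa_\alpha)$. ∎
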